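# OPTIMAL COMPLEXITY OF SECOND-ORDER METHODS FOR COMPOSITE FUNCTIONS WITH A KNOWN UNIFORMLY CONVEX TERM

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the dimension-free oracle complexity of minimizing $f+\varphi$, where $f$ is convex with a globally $\nu$-Hölder-continuous Hessian, $0<\nu\le1$, and $\varphi$ is a known function, uniformly convex of degree $2+\nu$. Let $\kappa\ge1$ be the ratio of the Hölder constant to the convexity parameter, and let $\Lambda\ge12$ be the logarithm of the inverse relative accuracy. For the worst $\varphi$, the complexity is $\Theta(\kappa^{2/(4+3\nu)}\Lambda)$. For a normalized sum of $(2+\nu)$th powers of the absolute values of the coordinates, it is $\Theta(\kappa^{2/(4+3\nu)}\Lambda^{(4+2\nu)/(4+3\nu)})$ while $\Lambda^{\nu/2}\le\kappa$, and $\Theta(\Lambda/\ln\Lambda)$ as $\Lambda\to\infty$ with $\kappa$ fixed. For the same power of the Euclidean norm, it is $\Theta(\kappa^{2/(4+3\nu)}+\ln\Lambda)$. The lower bounds hold for randomized methods in sufficiently high dimension. Deterministic methods that know the parameters attain them. The fractional power of $\Lambda$ is attained by thresholding between restarts, without any sparsity assumption.

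**Key words.** composite minimization, second-order methods, Hölder condition, uniform convexity, lower complexity bounds

**AMS subject classifications.** 49M15, 90C25, 90C60

## 1. Introduction.

### 1.1. Motivation.

Grapiglia and Nesterov [10] accelerated the regularized Newton method (RNM) for convex objectives $f+\varphi$, in which $\nabla^2f$ is $\nu$-Hölder continuous with constant $H$ and $\varphi$ is given explicitly. If $\varphi$ is uniformly convex of degree $2+\nu$ with parameter $\sigma$, their Theorem 3.3 gives a linear rate. For $\kappa=H/\sigma\ge1$, each further digit of accuracy costs $\mathcal O(\kappa^{1/(2+\nu)})$ iterations (see [8] for the nonaccelerated method). Restarting a scheme of Monteiro–Svaiter type [14] lowers this cost to $\mathcal O(\kappa^{2/(4+3\nu)})$ [9, 17]. The auxiliary search in such schemes was removed in [5, 13].

Lower bounds for degrees of uniform convexity other than $2+\nu$ were proved in [1, 4]. First-order lower bounds for regularized problems can be found in [6, 7]. Recently, Bai [3] treated the degree $2+\nu$, together with its higher-order analogues, and showed that deterministic methods need $\Omega(\kappa^{2/(4+3\nu)}\ln\frac1\epsilon)$ calls of the oracle. In that work the whole objective is hidden in the oracle, and its uniformly convex part is built around centers that the method must discover. In [10], the uniformly convex part is known in advance. So the bound of [3] leaves open how far the rate of [10] can be improved.

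We show that the answer depends on the shape of $\varphi$, even when its degree and parameter are fixed. For $\nu=1$ and $\kappa\ge1$, the orders of complexity in high dimension $n$ are as follows. Here $\Lambda=\ln(\sigma D^3/\epsilon)\ge12$, and $D$ bounds the norm of the solution.

| Known term $\varphi$ | Calls of the oracle |
|---|---|
| worst case (a diagonal quadratic on a box) | $\kappa^{2/7}\Lambda$ |
| $\sigma\sqrt n\,\lVert x\rVert_3^3$, for $\Lambda\le\kappa^2$ | $\kappa^{2/7}\Lambda^{6/7}$ |
| $\sigma\sqrt n\,\lVert x\rVert_3^3$, for $\Lambda\ge\kappa^2$ | $\Lambda/\ln(1+\Lambda/\kappa^2)$ |
| $\sigma\lVert x\rVert_2^3$ | $\kappa^{2/7}+\ln\Lambda$ |

The two middle rows are our main finding. A coordinate of the solution is troublesome only when its size is comparable to the current resolution. Much larger coordinates benefit from the curvature of $\varphi$, and much smaller ones can be replaced by zero. Each coordinate passes through the troublesome range once, so the restarts cannot all be expensive.

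Our hard functions descend from the chains in [16, 1, 11]. We use random directions and dead zones as in [18], and the smooth maximum of [2], which also appears in [3]. Bai [3, section 1.2] observed that a long geometric chain of powers loses a factor depending on its length, and therefore used another construction. Our upper bound shows that this loss is unavoidable for the separable power. On the algorithmic side, we borrow momentum damping from [5]. Thresholding between stages is familiar from sparse recovery (see, for example, [12]), where the solution is assumed to be sparse. The last row of the table parallels the strongly convex case [1].

### 1.2. Contents.

Section 2 describes the problem classes and states the main theorem. Section 3 proves the lower bounds. Section 4, which can be read separately, gives methods attaining them. Two elementary inequalities are proved in the appendix.

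### 1.3. Notation and generalities.

We work in $\mathbb E=\mathbb R^n$ with the standard Euclidean norm $\|\cdot\|$. The coordinates of $x$ are denoted by $x^{(l)}$, and matrices carry the operator norm. Throughout,

$$0<\nu\le1,\qquad p=2+\nu,\qquad\gamma=2+\tfrac{3\nu}2 .$$

The relation $a\asymp b$ means that $a/b$ lies between two positive constants depending only on $\nu$.

A proper closed convex function $\varphi$ is called *uniformly convex* of degree $p$ with parameter $\sigma>0$ if

$$\varphi(y)\ge\varphi(x)+\langle g,y-x\rangle+\frac\sigma p\|y-x\|^p\qquad\forall x,y\in\mathbb E,\ g\in\partial\varphi(x).\tag{1.1}$$

This inequality follows from Definition A.1 of [10].

## 2. Problem statement.

Fix $H,\sigma,D,\epsilon>0$ and a function $\varphi$ satisfying (1.1). We consider all problems

$$F^*=\min_{x\in\mathbb E}\ \{F(x)\equiv f(x)+\varphi(x)\}\tag{2.1}$$

whose solution satisfies $\|x^*\|\le D$, and in which $f$ is convex and twice differentiable with

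$$\|\nabla^2f(x)-\nabla^2f(y)\|\le H\|x-y\|^\nu\qquad\forall x,y\in\mathbb E.\tag{2.2}$$

Note that [10] imposes (2.2) only on $\operatorname{dom}\varphi$.

A call of the oracle at $x\in\mathbb E$ returns $f(x)$, $\nabla f(x)$, and $\nabla^2f(x)$. A method knows $\varphi,\nu,H,\sigma,D,\epsilon$ and may be randomized. Only calls of the oracle are counted, and auxiliary problems are solved exactly. Denote by $N(\varphi)$ the least $T$ such that some method with at most $T$ calls returns, on each of the above problems, a point with $F(x)-F^*\le\epsilon$ with probability at least $\frac12$.

Two choices of $\varphi$ are of special interest:

$$\varphi_{\rm sep}(x)=\sigma n^{\nu/2}\sum_{l=1}^n|x^{(l)}|^p,\qquad\varphi_{\rm euc}(x)=\sigma\|x\|^p .$$

By [15, Lemma 4], the function $\frac1p\|x\|^p$ satisfies (1.1) with parameter $2^{-\nu}$. Also,

$$n^{\nu/2}\sum_{l=1}^n|x^{(l)}|^p\ge\|x\|^p,\tag{2.3}$$

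with equality when all $|x^{(l)}|$ coincide. Hence both functions satisfy (1.1). The factor $n^{\nu/2}$ keeps the parameter independent of $n$. It arises when $\int_0^1|x(t)|^p\,dt$ is discretized in $L_2(0,1)$.

Denote

$$\kappa=\frac H\sigma,\qquad\Lambda=\ln\frac{\sigma D^p}\epsilon,\qquad\Psi(c)=1+\frac\Lambda{\ln(1+c^{-1/\gamma})}\quad(c>0).$$

Considering $c\ge1$ and $c<1$ separately, we see that for $\Lambda\ge1$,

$$\Psi(c)\asymp(1+c^{1/\gamma})\Big(1+\frac\Lambda{\ln(e+1/c)}\Big).\tag{2.4}$$

**Theorem 2.1.** *Let $0<\nu\le1$, $\kappa>0$, and $\Lambda\ge12$. Then:*

(a) $\displaystyle\sup_{n,\varphi}N(\varphi)\asymp\Psi(\kappa)$, *where $\varphi$ ranges over the functions on $\mathbb R^n$ satisfying* (1.1);

(b) $\displaystyle\sup_nN(\varphi_{\rm sep})\asymp\Psi(\kappa\Lambda^{-\nu/2})$;

(c) $\displaystyle\sup_nN(\varphi_{\rm euc})\asymp\kappa^{1/\gamma}+\ln\Big(2+\frac\Lambda{\ln(e+1/\kappa)}\Big)$.

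*The upper bounds are attained by deterministic methods. Those in* (b) *and* (c) *remain valid if any known proper closed convex function is added to $\varphi$.*

In particular, the complexity in (b) is of order

$$\kappa^{\frac2{4+3\nu}}\,\Lambda^{\frac{4+2\nu}{4+3\nu}}\qquad\text{if }\ \Lambda^{\nu/2}\le\kappa .$$

Replacing $F(x)$ by $F(Dx)/(\sigma D^p)$, we assume in all proofs that

$$\sigma=D=1,\qquad H=\kappa,\qquad\epsilon=e^{-\Lambda},\qquad\Lambda\ge12 .$$

## 3. Lower complexity bounds.

Let $n=mb$, and split $x\in\mathbb E$ into blocks $x^{[1]},\dots,x^{[m]}\in\mathbb R^b$. Given vectors $u_1,\dots,u_m\in\{\pm b^{-1/2}\}^b$, define

$$z(x)=\big(\langle u_1,x^{[1]}\rangle,\dots,\langle u_m,x^{[m]}\rangle\big)\in\mathbb R^m .$$

This linear map has norm one.

Fix $m$, and consider functions $\varphi_b$ on $\mathbb R^{mb}$, $b\ge1$, each satisfying (1.1). We call a closed convex function $\Phi$ on $\mathbb R^m$ their *profile* if, for all $b$ and all $u_1,\dots,u_m$,

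$$\varphi_b(x)\ge\Phi(z(x)),\quad\text{with equality if each }x^{[i]}\text{ is a multiple of }u_i.\tag{3.1}$$

The following lemma reduces each lower bound to the choice of a decreasing sequence.

**Lemma 3.1.** *Let $\Phi$ be a profile of $\{\varphi_b\}$, and let $0\le T<m$ be an integer. Suppose that $\zeta_1>\dots>\zeta_m>0$, $\|\zeta\|\le1$, and that $s\in\partial\Phi(\zeta)$ has nonnegative entries with*

$$S_i\equiv\sum_{j\ge i}s_j\le\frac\kappa{64}(\zeta_{i-1}-\zeta_i)^{1+\nu},\qquad2\le i\le m.\tag{3.2}$$

*Suppose also that*

$$\Phi(z)-\Phi(\zeta)-\langle s,z-\zeta\rangle>\epsilon\quad\text{whenever }|z_i|\le\tfrac12\zeta_i\text{ for all }i>T.\tag{3.3}$$

*Then $N(\varphi_b)\ge T+1$ for all sufficiently large $b$.*

*Proof.* We build a chain, hide it far from the origin, and then choose its directions at random.

*The chain.* Let $h\in C^2(\mathbb R)$ vanish on $(-\infty,0]$ and satisfy

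$$h''(t)=\big(\max\{0,\min\{t,2-t\}\}\big)^\nu .$$

Then $h$ is convex, $h'$ and $h''$ are bounded, and $h''$ is $\nu$-Hölder continuous with constant one. On $[0,1]$ we have $h'(t)=t^{1+\nu}/(1+\nu)$.

Put $\Delta_i=\zeta_{i-1}-\zeta_i$. By (3.2), $\frac\kappa8h'(\Delta_i/2)\ge S_i\ge0$. So there is $\delta_i\in[\Delta_i/2,\Delta_i]$ with $\frac\kappa8h'(\Delta_i-\delta_i)=S_i$. With $S_1=\sum_js_j$, define for $1\le k\le m$

$$g_k(z)=-S_1z_1+\frac\kappa8\sum_{i=2}^kh(z_{i-1}-z_i-\delta_i),\qquad G_k(x)=g_k(z(x)).$$

The choice of $\delta_i$ gives $\nabla g_m(\zeta)=-s$. For $z,z',d\in\mathbb R^m$,

$$\big|\langle(\nabla^2g_k(z)-\nabla^2g_k(z'))d,d\rangle\big|\le\frac\kappa8\big(\sqrt2\|z-z'\|\big)^\nu\sum_{i=2}^k(d_{i-1}-d_i)^2\le\frac\kappa{\sqrt2}\|z-z'\|^\nu\|d\|^2 .$$

Thus $G_k$ is convex and satisfies (2.2) with constant $\kappa/\sqrt2$. Moreover, $G_k(0)=0$, and $\|\nabla G_k\|$ and $\|\nabla^2G_k\|$ are bounded by some $K\ge1$ independent of $k$, $b$, and the $u_i$.

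*The modification at infinity.* Let $\chi\in C^\infty(\mathbb R)$ be convex, with $\chi(t)=0$ for $t\le-1$ and $\chi(t)=t$ for $t\ge1$. For $W\ge6K$, define

$$w_k(x)=2K\|x\|-2W-G_k(x),\qquad f_k(x)=G_k(x)+W\chi\big(w_k(x)/W\big).$$

The function $(a,c)\mapsto a+W\chi((c-a)/W)$ is convex and nondecreasing in both arguments. Hence $f_k$ is convex, and $f_k\ge G_k$ because $\chi\ge0$. Since $|G_k(x)|\le K\|x\|$, we have

$$f_k(x)=\begin{cases}G_k(x)&\text{if }\|x\|\le W/(3K),\\2K\|x\|-2W&\text{if }\|x\|\ge\varrho\equiv3W/K.\end{cases}\tag{3.4}$$

With the derivatives of $\chi$ evaluated at $w_k/W$,

$$\nabla^2f_k=(1-\chi')\nabla^2G_k+2K\chi'\,\nabla^2\|x\|+W^{-1}\chi''\,\nabla w_k\nabla w_k^T .$$

In the next estimates, the constants depend only on $K$ and $\chi$. The last two terms vanish for $\|x\|\le W/(3K)$. Outside this ball, $\nabla w_k$ and $\nabla^2w_k$ are $\mathcal O(1)$, while the second and third derivatives of the norm are $\mathcal O(1/W)$. So these two terms are bounded and Lipschitz continuous with constants $\mathcal O(1/W)$. The factor $1-\chi'$ lies in $[0,1]$ and also has Lipschitz constant $\mathcal O(1/W)$.

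Since $\min\{1,t/W\}\le(t/W)^\nu$, the Hölder constant of $\nabla^2f_k$ is at most $\kappa/\sqrt2+\mathcal O(W^{-\nu})$. We fix $W$, independently of $b$ and the $u_i$, so that this constant is at most $\kappa$.

Let $F=f_m+\varphi_b$, and let $x^*$ have blocks $\zeta_iu_i$. Then $\|x^*\|\le1$, and (3.1) and (3.4) give $F(x^*)=g_m(\zeta)+\Phi(\zeta)$. By (3.1) and convexity of $g_m$,

$$F(x)-F(x^*)\ge\Phi(z(x))-\Phi(\zeta)-\langle s,z(x)-\zeta\rangle\ge0.\tag{3.5}$$

So $x^*$ is the solution, and the problem belongs to our class.

*Random directions.* Choose $u_1,\dots,u_m$ independently and uniformly. Take any method, and assume without loss of generality that it makes exactly $T$ calls. Consider a fictitious run in which the $k$th call is answered using $f_k$. Denote its test points by $y_1,\dots,y_T$ and its output by $y_{T+1}$.

The function $f_k$ involves only $u_1,\dots,u_k$. Hence, for $j\ge k$, the point $y_k$ is independent of $u_j$, and the conditional expectation of $z_j(y_k)^2$ given $y_k$ is at most $\|y_k\|^2/b$. Put $\eta=\min\{\zeta_m/2,\delta_2/3,\dots,\delta_m/3\}$. By Chebyshev's inequality, with probability at least $1-m^2\varrho^2/(b\eta^2)$, every $k\le T+1$ satisfies

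$$\|y_k\|>\varrho\qquad\text{or}\qquad|z_j(y_k)|\le\eta\ \text{ for all }j\ge k.\tag{3.6}$$

For large $b$, this probability is at least $\frac34$.

Under (3.6), $f_k=f_m$ near $y_k$. In the first case this follows from (3.4). In the second case, all terms of $g_m$ with $i>k$ have negative arguments. By induction on $k$, the fictitious run then coincides with the actual run on $f_m$ with the same internal randomness.

If $\|y_{T+1}\|>\varrho$, then $F(y_{T+1})-F^*\ge(\varrho-1)^p/p>\epsilon$ by (1.1). Otherwise the residual exceeds $\epsilon$ by (3.6), (3.5), and (3.3). Averaging over the directions, we find a fixed choice of them for which the method fails with probability at least $\frac34$. ∎

**Remark 3.2.** *The proof uses only that $f_k=f_m$ near $y_k$. Hence the bounds of this section hold for every local oracle.*

### 3.1. A quadratic on a box and the separable power.

Both cases use a geometric sequence.

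**Theorem 3.3.** *Let $\bar\kappa=\kappa$ in case* (a) *and $\bar\kappa=\kappa\Lambda^{-\nu/2}$ in case* (b). *In a suitable dimension depending on $\nu,\kappa,\Lambda$, the inequality*

$$N(\varphi)\ge\max\Big\{1,\ \frac\Lambda{816\ln(1+\bar\kappa^{-1/\gamma})}\Big\}\tag{3.7}$$

*holds*

(a) *for some diagonal quadratic function restricted to a box, which depends on $\nu,\kappa,\Lambda$ and satisfies* (1.1);

(b) *for $\varphi=\varphi_{\rm sep}$.*

*Proof.* Define

$$\alpha=\bar\kappa^{-1/\gamma},\qquad\theta=(1+34\alpha)^2-1,\qquad\omega=\frac\theta{1+\theta},\qquad T=\Big\lfloor\frac\Lambda{12\ln(1+\theta)}\Big\rfloor .$$

Since $\ln(1+\theta)\le68\ln(1+\alpha)$, it suffices to prove that $N(\varphi)\ge T+1$. Take

$$m=2T+1,\qquad\zeta_i=\sqrt\omega\,(1+\theta)^{1-i}.$$

Then

$$\zeta_{i-1}-\zeta_i=\theta\zeta_i,\qquad\sum_{j\ge i}\zeta_j^c\le\frac{\zeta_i^c}\omega\quad\text{for all }c\ge1.\tag{3.8}$$

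In particular, $\|\zeta\|\le1$.

We need a few estimates on these parameters. We have $\omega\ge\frac12\min\{\theta,1\}$, $\min\{\theta,\sqrt\theta\}\ge34\alpha$, and $1+\nu\ge\gamma/2$. Therefore,

$$\bar\kappa\,\omega^{p/2}\theta^{1+\nu}\ge\tfrac13\bar\kappa\,\big(\min\{\theta,\sqrt\theta\}\big)^\gamma\ge\tfrac13\,34^2>384.\tag{3.9}$$

Next, $\omega\le\ln(1+\theta)\le\theta$ and $\Lambda\ge12$ give $T+1\ge\max\{1,1/\theta\}$ and $m\le1+\Lambda/(6\omega)$. Also, $(1+\theta)^{-2pT}\ge e^{-\Lambda/2}$. Thus,

$$(T+1)\omega\ge\tfrac12,\qquad m\le\frac\Lambda\omega,\qquad\sum_{i>T}\zeta_i^p\ge(T+1)\,\omega^{p/2}e^{-\Lambda/2}.\tag{3.10}$$

By (3.8) and (3.9), condition (3.2) holds whenever

$$s_i=\mu\zeta_i^{1+\nu}\qquad\text{with}\qquad0<\mu\le6\,\frac\kappa{\bar\kappa}\,\omega^{-\nu/2}.\tag{3.11}$$

(a) Define

$$\varphi_b(x)=3\omega^{-\nu/2}\sum_{i=1}^m\zeta_i^\nu\|x^{[i]}\|^2\qquad\text{if }\ \|x^{[i]}\|_\infty\le\zeta_i/\sqrt b\ \text{ for all }i,$$

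and $\varphi_b(x)=+\infty$ otherwise.

Let us check (1.1). If $d$ is the difference of two points of the box, then $\|d^{[i]}\|\le2\zeta_i$. By (3.8), the blocks with $\zeta_i^2\le\omega\|d\|^2/8$ contribute at most $\frac12\|d\|^2$ to $\|d\|^2$. Keeping only the other blocks, we get

$$3\omega^{-\nu/2}\sum_i\zeta_i^\nu\|d^{[i]}\|^2\ge\tfrac32\,8^{-\nu/2}\|d\|^p\ge\tfrac1p\|d\|^p,$$

which implies (1.1).

A profile of this family is $\Phi=\varphi_1$. The gradient of its quadratic part at $\zeta$ belongs to $\partial\Phi(\zeta)$ and satisfies (3.11) with $\mu=6\omega^{-\nu/2}$. By (3.10), the left-hand side of (3.3) is at least

$$\tfrac34\,\omega^{-\nu/2}\sum_{i>T}\zeta_i^p\ge\tfrac38e^{-\Lambda/2}>e^{-\Lambda}.$$

So Lemma 3.1 applies.

(b) Using (2.3) in each block, we see that $\varphi_{\rm sep}$ has the profile $\Phi(z)=m^{\nu/2}\sum_i|z_i|^p$. Its gradient at $\zeta$ satisfies (3.11), since

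$$\mu=pm^{\nu/2}\le3\Lambda^{\nu/2}\omega^{-\nu/2}.$$

By Lemma A.1 and (3.10), the left-hand side of (3.3) is at least

$$\frac{m^{\nu/2}}{72}\sum_{i>T}\zeta_i^p\ge\frac{((T+1)\omega)^{p/2}}{72}\,e^{-\Lambda/2}\ge\frac{e^{-\Lambda/2}}{204}>e^{-\Lambda}.$$

Again Lemma 3.1 applies. ∎

### 3.2. The Euclidean power.

**Theorem 3.4.** *The lower bound in Theorem* 2.1(c) *holds.*

*Proof.* A profile is $\Phi(z)=\|z\|^p$, for which $s_i=p\|\zeta\|^\nu\zeta_i\le3\zeta_i$. We use two sequences, both with $\frac12\le\|\zeta\|\le1$. By Lemma A.1, condition (3.3) then follows from

$$\frac1{144}\sum_{i>T}\zeta_i^2>e^{-\Lambda}.\tag{3.12}$$

First, put

$$\beta=\frac{\min\{\kappa,1\}}{3072},\qquad T=\Big\lfloor\log_2\Big(1+\frac\Lambda{6\ln(1/\beta)}\Big)\Big\rfloor,\qquad m=T+1,\qquad\zeta_i=\tfrac12\beta^{2^{i-1}-1}.$$

Then $\zeta_i=2\beta\zeta_{i-1}^2\le\frac12\zeta_{i-1}$. Hence

$$S_i\le6\zeta_i=12\beta\zeta_{i-1}^2\le48\beta(\zeta_{i-1}-\zeta_i)^2,$$

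which gives (3.2). Since $\zeta_{T+1}^2\ge\frac14e^{-\Lambda/3}$, inequality (3.12) holds too. As $\ln(1/\beta)\asymp\ln(e+1/\kappa)$, Lemma 3.1 yields the logarithmic term. For $\kappa<192$, this proves the whole bound.

If $\kappa\ge192$, let $m=2T+1$ be the largest odd integer with $192m^\gamma\le\kappa$, and take $\zeta_i=(m+1-i)m^{-3/2}$. Then

$$S_i\le3\sqrt m\le\frac\kappa{64}m^{-3(1+\nu)/2},\qquad\sum_{i>T}\zeta_i^2\ge\frac{(T+1)^3}{3m^3}\ge\frac1{24}.$$

So (3.2) and (3.12) hold, and Lemma 3.1 gives the bound $T+1\ge\frac13(\kappa/192)^{1/\gamma}$. ∎

## 4. Optimal numerical schemes.

All our methods restart one basic scheme. Besides the optimal sublinear rate, this scheme must provide a stopping test that does not involve the distance to the solution.

For $y\in\mathbb E$, the *Newton step from $y$* produces

$$x^+=\arg\min_x\Big\{\langle\nabla f(y),x-y\rangle+\tfrac12\langle\nabla^2f(y)(x-y),x-y\rangle+\tfrac{2\kappa}p\|x-y\|^p+\varphi(x)\Big\},$$

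$$g=\nabla f(x^+)-\nabla f(y)-\nabla^2f(y)(x^+-y)-2\kappa\|x^+-y\|^\nu(x^+-y).$$

It takes two calls of the oracle. By the optimality condition for $x^+$, we have $g\in\partial F(x^+)$. If $g=0$, then $x^+=x^*$ and the whole computation stops, so we disregard this case. Otherwise, put $\ell=\langle g,y-x^+\rangle/\|g\|$. By Lemma A.2,

$$\ell>0,\qquad\|g\|\le M\ell^{1+\nu},\qquad\text{where }M=27\kappa.\tag{4.1}$$

The scheme below is a composite variant of the damped method in [5], with a different rule for its coefficients.

---

**Algorithm 1.** Damped accelerated RNM, started at $\hat x\in\mathbb E$.

**Step 0.** Compute $(x^+,g,\ell)$ by the Newton step from $\hat x$. Set $x_1=x^+$, $A_1=\ell/\|g\|$, $v_1=\hat x-A_1g$, $k:=1$, and $t:=1$.

**Step 1.** Set $a=A_t/k$, $A'=A_t+a$, and $y=(A_tx_t+av_t)/A'$. Compute $(x^+,g,\ell)$ by the Newton step from $y$.

**Step 2.** Set $\lambda=\min\{1,\ A'\ell/(a^2\|g\|)\}$ and

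$$A_{t+1}=A_t+\lambda a,\qquad x_{t+1}=\frac{(1-\lambda)A_tx_t+\lambda A'x^+}{A_{t+1}},\qquad v_{t+1}=v_t-\lambda ag .$$

**Step 3.** If $\lambda<1$, increase $k$ by one. Increase $t$ by one and return to Step 1.

---

**Theorem 4.1.** *Let $r=\|\hat x-x^*\|$, and let $\Gamma_t=\|v_t-\hat x\|/A_t$. Then, with $C_0=54\cdot18^\gamma$, for all $t\ge1$ we have*

$$F(x_t)-F^*\le r\,\Gamma_t,\qquad\Gamma_t\le\frac{C_0\kappa\,r^{1+\nu}}{t^\gamma}.\tag{4.2}$$

*Proof.* Denote $P_t=A_t(F(x_t)-F^*)+\frac12\|v_t-x^*\|^2$. Since $g\in\partial F(x^+)$,

$$\begin{aligned}A'(F(x^+)-F^*)&\le A_t(F(x_t)-F^*)+\langle g,A'x^+-A_tx_t-ax^*\rangle\\&=A_t(F(x_t)-F^*)-A'\ell\|g\|+a\langle g,v_t-x^*\rangle .\end{aligned}$$

The point $x_{t+1}$ is a convex combination of $x_t$ and $x^+$. Using convexity of $F$ and expanding $\|v_{t+1}-x^*\|^2$, we obtain

$$P_{t+1}\le P_t-\lambda A'\ell\|g\|+\tfrac12\lambda^2a^2\|g\|^2\le P_t-\tfrac12\lambda A'\ell\|g\|.\tag{4.3}$$

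The same computation for Step 0 gives $P_1\le\frac12(r^2-\ell^2)$. So at that step $\ell\le r$, and (4.1) yields $A_1\ge1/(Mr^\nu)$. Consequently,

$$B_t\equiv(Mr^\nu A_t)^{1/\gamma}\ge1\qquad\forall t\ge1 .$$

Call an iteration *damped* if $\lambda<1$. At such an iteration, $A'\ell<a^2\|g\|\le a^2M\ell^{1+\nu}$, whence $\ell^\nu>k^2/(MA_t)$. By (4.3),

$$P_t-P_{t+1}\ge\frac12\Big(\frac{A'\ell}a\Big)^2\ge\frac{k^2}2\Big(\frac{k^2}{MA_t}\Big)^{2/\nu}.$$

Suppose that $L$ of the iterations $1,\dots,t-1$ are damped. At the $j$th of them, $k=j$. Since $\{A_t\}$ increases and $P_t\ge0$,

$$\frac{L^{3+4/\nu}}{3+4/\nu}\le\sum_{j=1}^Lj^{2+4/\nu}\le r^2(MA_t)^{2/\nu}.$$

Raise this to the power $\nu/2$. Bernoulli's inequality gives $(3+4/\nu)^{\nu/2}\le4$, so $L^\gamma\le4B_t^\gamma$. Hence $L\le2B_t$, and at iteration $t$ we have $k=L+1\le3B_t$.

If iteration $t$ is not damped, it follows that

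$$B_{t+1}=B_t\Big(1+\frac1k\Big)^{1/\gamma}\ge B_t\Big(1+\frac{\ln2}{\gamma k}\Big)\ge B_t+\frac1{16}.$$

Counting iterations of both kinds, we get $t\le1+2B_t+16(B_t-1)\le18B_t$.

Finally, $P_t\le\frac12r^2$ implies $\|v_t-\hat x\|\le2r$. Therefore $\Gamma_t\le2Mr^{1+\nu}B_t^{-\gamma}$, which gives the second inequality in (4.2). The first follows from

$$A_t(F(x_t)-F^*)\le\tfrac12r^2-\tfrac12\|v_t-x^*\|^2\le\langle\hat x-x^*,\hat x-v_t\rangle\le r\|v_t-\hat x\|.\qquad∎$$

### 4.1. The separable power.

Let $\varphi=\varphi_{\rm sep}+\psi$, where $\psi$ is proper, closed, and convex. For $\tau>0$, denote by $[x]_\tau$ the vector obtained from $x$ by setting to zero all coordinates with $\sqrt n\,|x^{(l)}|\le\tau$. Put $\xi_l^*=\sqrt n\,(x^*)^{(l)}$ and

$$\pi(\tau)=\frac1n\sum_{l:\ |\xi_l^*|\le2\tau}\Big(\frac{\xi_l^*}\tau\Big)^2 .$$

This quantity measures the proportion of coordinates of the solution at scale $\tau$. The method never needs its value.

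**Lemma 4.2.** *For all $x\in\operatorname{dom}\varphi$ and $\tau>0$,*

$$\|[x]_\tau-x^*\|^2\le72\,\tau^{-\nu}\big(F(x)-F^*\big)+\tau^2\pi(\tau).\tag{4.4}$$

*Moreover, if $0<\tau_{j+1}\le\tau_j/e$ for all $j$, then $\sum_j\pi(\tau_j)\le5$.*

*Proof.* Put $\xi_l=\sqrt n\,x^{(l)}$ and $E_l=(|\xi_l|+|\xi_l^*|)^\nu(\xi_l-\xi_l^*)^2$. Since $-\nabla\varphi_{\rm sep}(x^*)\in\partial(f+\psi)(x^*)$, Lemma A.1 gives

$$F(x)-F^*\ge\frac1{18n}\sum_lE_l .$$

Consider the contribution of coordinate $l$ to $n\|[x]_\tau-x^*\|^2$.

- If $|\xi_l|>\tau$, it equals $(\xi_l-\xi_l^*)^2\le\tau^{-\nu}E_l$.
- If $|\xi_l|\le\tau$ and $|\xi_l^*|>2\tau$, it equals $(\xi_l^*)^2\le4(\xi_l-\xi_l^*)^2\le4\tau^{-\nu}E_l$.
- Otherwise it equals $(\xi_l^*)^2$, which is one of the terms of $n\tau^2\pi(\tau)$.

Summing these estimates proves (4.4).

For fixed $l$, the nonzero terms $(\xi_l^*/\tau_j)^2$ with $|\xi_l^*|\le2\tau_j$ are at most $4$, and consecutive ones differ by a factor of at least $e^2$. Their sum is at most $4/(1-e^{-2})<5$. Averaging over $l$ proves the second claim. ∎

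---

**Algorithm 2.** Accelerated RNM with thresholded restarts.

**Step 0.** Choose $\hat x_0$ with $\|\hat x_0-x^*\|\le1$ (for our class, $\hat x_0=0$). Set $j:=1$ and

$$\bar\kappa=\kappa\Lambda^{-\nu/2},\qquad Q=\max\{e,\bar\kappa^{-1/5}\},\qquad J=7+\lceil\Lambda/\ln Q\rceil .$$

**Step 1.** Run Algorithm 1 from $\hat x_{j-1}$ until $\Gamma_t\le J^{\nu/2}Q^{-(1+\nu)j}$. Denote its last iterate by $\bar x_j$.

**Step 2.** If $j=J$, return $\bar x_J$. Otherwise set $\hat x_j=[\bar x_j]_{\tau_j}$, where $\tau_j=\sqrt J\,Q^{-j}$.

**Step 3.** Increase $j$ by one and return to Step 1.

---

**Theorem 4.3.** *For $\varphi=\varphi_{\rm sep}+\psi$, in every dimension, Algorithm* 2 *returns a point with $F(\bar x_J)-F^*\le e^{-\Lambda}$ after $\mathcal O(\Psi(\bar\kappa))$ calls of the oracle.*

*Proof.* Denote

$$\rho_j=Q^j\|\hat x_j-x^*\|,\qquad U=\Big(\frac1J\sum_{j=0}^{J-1}\rho_j^2\Big)^{1/2}.$$

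By Theorem 4.1, each run terminates, and

$$F(\bar x_j)-F^*\le Q\rho_{j-1}\,J^{\nu/2}Q^{-pj}.\tag{4.5}$$

Substituting this into (4.4), we get

$$\rho_j^2\le72Q\rho_{j-1}+J\pi(\tau_j),\qquad1\le j<J .$$

Sum these inequalities, and use $\rho_0\le1$, $\sum_{j<J}\rho_j\le JU$, and $\sum_j\pi(\tau_j)\le5$. The result is $JU^2\le1+72QJU+5J$. Hence

$$U\le73Q.\tag{4.6}$$

In particular, $\rho_{J-1}\le73Q\sqrt J$. Since $J\le Q^J$ and $73\le Q^5$, inequality (4.5) gives

$$F(\bar x_J)-F^*\le73JQ^{2-2J}\le Q^{7-J}\le e^{-\Lambda}.$$

Let us now count the iterations. By (4.2), the length $t_j$ of the $j$th run satisfies

$$t_j\le1+\Big(C_0\kappa J^{-\nu/2}(Q\rho_{j-1})^{1+\nu}\Big)^{1/\gamma}.$$

As $(1+\nu)/\gamma\le2$, the average of the numbers $\rho_{j-1}^{(1+\nu)/\gamma}$ is at most $U^{(1+\nu)/\gamma}$. So, by (4.6),

$$\sum_{j=1}^Jt_j\le J+J\Big(73^2C_0\,\kappa J^{-\nu/2}Q^4\Big)^{1/\gamma}.$$

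Since $J\ge\Lambda/Q$, we have $\kappa J^{-\nu/2}Q^4\le\bar\kappa Q^5=\max\{e^5\bar\kappa,1\}$. Thus the number of calls is $\mathcal O(J(1+\bar\kappa^{1/\gamma}))$. Because $\ln Q\asymp\ln(e+1/\bar\kappa)$, the claim follows from (2.4). ∎

**Remark 4.4.** *Theorem* 4.3 *also covers regression terms $\varphi(w)=\frac\sigma n\sum_{l=1}^n|\langle a_l,w\rangle-c_l|^p$, provided that the $a_l$ span the space and that $H$ and $D$ are measured in the norm $\|w\|^2=\frac1n\sum_l\langle a_l,w\rangle^2$. Indeed, the substitution $x^{(l)}=n^{-1/2}(\langle a_l,w\rangle-c_l)$ is an isometry onto an affine subspace of $\mathbb R^n$. Take its indicator function as $\psi$, and extend $f$ by orthogonal projection onto it.*

### 4.2. A general term and the Euclidean power.

In the remaining two cases, ordinary restarts suffice.

**Theorem 4.5.** *Restarts of Algorithm* 1 *attain the upper bound of Theorem* 2.1(a) *for every $\varphi$ satisfying* (1.1). *They attain that of Theorem* 2.1(c) *for $\varphi=\varphi_{\rm euc}+\psi$, where $\psi$ is proper, closed, and convex.*

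*Proof.* Put $Q=e+1/\kappa$. Start at the origin, and begin each subsequent run at the output of the previous one.

(a) Use runs of length $t=\lceil(3C_0\kappa Q)^{1/\gamma}\rceil=\mathcal O(1+\kappa^{1/\gamma})$. By (1.1) and (4.2), a run started at distance $r$ from $x^*$ ends with

$$\|x_t-x^*\|^p\le p\,(F(x_t)-F^*)\le r^p/Q .$$

So $\lceil\Lambda/\ln Q\rceil$ runs are enough, and the bound follows from (2.4).

(c) Let $R=\|x^*\|\le1$. If $R=0$, the first run finds the solution. Otherwise we use the following consequence of Lemma A.1:

$$F(x)-F^*\ge\tfrac1{18}R^\nu\|x-x^*\|^2.\tag{4.7}$$

Put $\beta_0=1$, $\beta_1=1/Q$, and $\beta_{j+1}=\beta_j^{1+\nu/4}$ for $j\ge1$. Let run number $j\ge0$ have length

$$t_j=\big\lceil(18C_0\kappa\,\beta_j^{p/2}/\beta_{j+1})^{1/\gamma}\big\rceil .$$

Suppose that it starts within distance $R\sqrt{\beta_j}$ of $x^*$, as is true for $j=0$. By (4.2), it ends with residual at most $\beta_{j+1}R^p/18$. By (4.7), its output is then within distance $R\sqrt{\beta_{j+1}}$ of $x^*$. So these estimates hold for all $j$.

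We have $\ln(1/\beta_j)=(1+\nu/4)^{j-1}\ln Q$ for $j\ge1$. Hence $\beta_j\le e^{-\Lambda}$ after $\mathcal O(\ln(2+\Lambda/\ln Q))$ runs. Moreover, $t_0=\mathcal O(1+\kappa^{1/\gamma})$, and $t_j\le1+(18C_0\kappa\beta_j^{\nu/4})^{1/\gamma}$ for $j\ge1$. The series $\sum_{j\ge1}\beta_j^{\nu/(4\gamma)}$ is bounded by a constant depending only on $\nu$. Summing the $t_j$ gives the claim. ∎

Theorems 3.3, 3.4, 4.3, and 4.5 together prove Theorem 2.1.

## 5. Conclusion.

For globally Hölder-continuous Hessians with $\nu\in(0,1]$, we have found how far the linear rate of [10] can be improved in high dimension. If only uniform convexity of $\varphi$ is assumed, the exponent of $\kappa$ can be lowered from $1/(2+\nu)$ to $2/(4+3\nu)$ and no further, and the factor $\ln\frac1\epsilon$ must stay. This remains so for randomized methods, and when $\varphi$ is a known diagonal quadratic on a box. For the separable power, the optimal complexity is obtained from the worst-case one by dividing $\kappa$ by $\Lambda^{\nu/2}$. For the Euclidean power, the dependence on accuracy is additive and doubly logarithmic.

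Our lower bounds require a dimension that grows with $\kappa$ and $\Lambda$, and our methods use the values of $\nu$, $H$, $\sigma$, and $D$. We have not determined the complexity in a prescribed dimension, or whether the same bounds are attainable without these values.

## Appendix A. Auxiliary results.

The first lemma quantifies the extra curvature of a power function away from the origin.

**Lemma A.1.** *For any points $x,u$ of a Euclidean space,*

$$\|x\|^p-\|u\|^p-p\|u\|^\nu\langle u,x-u\rangle\ge\tfrac1{18}(\|x\|+\|u\|)^\nu\|x-u\|^2 .$$

*Proof.* We may assume that $c=\|x\|+\|u\|>0$. Put $t_0=\|u\|/c$. For $t\in[0,1]$,

$$\|(1-t)u+tx\|\ge\big|(1-t)\|u\|-t\|x\|\big|=c\,|t-t_0| .$$

The Hessian of $\|\cdot\|^p$ at $w$ is at least $p\|w\|^\nu I$, and $|t-t_0|^\nu\ge(t-t_0)^2$. By Taylor's formula, the left-hand side of the claim is at least

$$c^\nu\|x-u\|^2\int_0^12(1-t)(t-t_0)^2\,dt .$$

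The integral is smallest at $t_0=\frac13$, where it equals $\frac1{18}$. ∎

The second lemma is a version of [10, Lemma A.6] with a cruder constant.

**Lemma A.2.** *Let* (2.2) *hold with $H=\kappa$. If the Newton step from $y$ gives $g\ne0$, then $\ell>0$ and $\|g\|\le27\kappa\,\ell^{1+\nu}$.*

*Proof.* Put $d=\|x^+-y\|$, which is positive because $g\ne0$. By (2.2),

$$\|g+2\kappa d^\nu(x^+-y)\|=\|\nabla f(x^+)-\nabla f(y)-\nabla^2f(y)(x^+-y)\|\le\kappa d^{1+\nu}.$$

Hence $\|g\|\le3\kappa d^{1+\nu}$ and $\langle g,y-x^+\rangle\ge\kappa d^{2+\nu}$. Thus $\ell\ge d/3$, and $\|g\|\le3\kappa(3\ell)^{1+\nu}\le27\kappa\,\ell^{1+\nu}$. ∎
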